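\documentclass[11pt, a4paper]{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\EPS}{\varepsilon}
\newcommand{\OPT}{\ensuremath{\textnormal{\textsc{Opt}}}}
\newcommand{\ALG}{\ensuremath{\textnormal{\textsc{Alg}}}}
\newcommand{\HYB}{\ensuremath{\textnormal{\textsc{Hyb}}}}
\newcommand{\GC}[1]{\ensuremath{\mathrm{GC}_{#1}}}
\newcommand{\POPC}{\ensuremath{\mathrm{POPC}_{\EPS}^{\delta}}}
\newcommand{\FR}{\bm{f}}
\newcommand{\PR}{\hat{\bm{f}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\title{Online Bin Covering with Frequency Predictions:\\ A Short Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

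\maketitle

\begin{abstract}
We revisit online bin covering with item sizes from a fixed finite set
$S \subseteq (0,1]$. Berg and Kamali proved that their Group Covering algorithm,
when told the frequency of each size, covers a $1-\EPS$ fraction of the optimal
number of bins, up to an additive constant. We prove this theorem in a few lines,
for the same algorithm with the same parameters, and with better constants. The
proof scales an optimal solution by a real factor and rounds down once. The
guarantees of their hybrid and stochastic algorithms follow as short
consequences. The stochastic guarantee also extends to inputs in random order,
as Berg and Kamali expected.
\end{abstract}

\section{Introduction}

In \emph{Bin Covering}, items with sizes in $(0,1]$ are distributed among bins,
and the profit is the number of \emph{covered} bins, those that receive a total
size of $1$ or more. An online algorithm must commit each item to a bin before
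it sees the next one.

This paper concerns the discrete problem, in which all sizes lie in a known
finite set $S$. The main theorem of Berg and Kamali~\cite{BK24} says that
correct predictions of the frequencies of the sizes allow an online algorithm to
be nearly optimal. Their algorithm, \emph{Group Covering}, solves a
constant-size instance with the predicted frequencies, called the
\emph{profile}, and fills copies of that solution as items arrive. Our purpose
is to give a simpler proof that this works.

\subsection{Previous Work}

For arbitrary sizes and without predictions, the best competitive ratio is
$\frac12$. Assmann et al.~\cite{AJKL84} attain it with \emph{Dual-Next-Fit},
which covers one bin at a time. The matching impossibility result is due to
Csirik and Totik~\cite{CT88}, and to Epstein~\cite{E01} for randomized
algorithms. Csirik, Johnson, and Kenyon~\cite{CJK01} treat the average case for
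the sizes $F_k = \{\frac1k,\frac2k,\ldots,1\}$.

Profiles come from the work of Angelopoulos, Kamali, and Shadkami~\cite{AKS23}
on bin packing. Berg and Kamali adapted both the algorithm and its analysis to
covering, and theirs is the only earlier proof of the theorem that we know
of.\footnote{Results of~\cite{BK24} are numbered as in the arXiv version of
January 2024.} It first bounds the number $g$ of completed copies from above and
below. It then discards bins from an optimal solution until the rest splits into
$g$ identical parts. One such part need not fit in the profile. The proof
therefore shows that the excess is at most one item of each size on long inputs,
charges the excess to the profit of a part, and treats short inputs separately.
Variants of this construction are carried out again for the hybrid algorithm and
for the stochastic one.

We keep from~\cite{AKS23,BK24} the idea of thinning out an optimal solution one
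bin type at a time. Rounding fractional numbers of bins of each type is also
standard, from the configuration linear program (see, e.g.,~\cite{KK82}). For
bin packing in random order, Liu and Li~\cite{LL21} and Darmasubramanian et
al.~\cite{DJKS26} learn a template from the items seen so far, and the latter
also point to extensions of their techniques to bin covering.

\subsection{Contribution}

The simplification is to thin out the optimal solution by the \emph{real} factor
$m/n$, where $m$ is the profile parameter and $n$ is the input length, instead
of dividing it into $g$ parts. The result always fits in the profile. Hence,
there is no excess to repair, no upper bound on $g$ to prove, and no case
distinction on $n$. The step does not refer to the algorithm, so it is needed
only once (Lemma~\ref{lem:scaling}). No result of~\cite{BK24} is used.

\begin{itemize}
\item[] \textbf{Prediction setting:}
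Theorem~5 of~\cite{BK24} guarantees a profit of $(1-\EPS)\cdot\OPT - b$, with
$b = m^2+m$. For the same algorithm, we obtain $(1-\frac{\EPS}{3})\cdot\OPT - m$
(Theorem~\ref{thm:main}). From this, we derive a bound in terms of the
prediction error (Corollary~\ref{cor:error}) and the guarantees of the hybrid
algorithm~\cite[Theorems~9 and~10]{BK24} (Theorem~\ref{thm:hybrid}).

\item[] \textbf{Stochastic setting:}
The error bound and Hoeffding's inequality give the guarantee for independent
items~\cite[Theorem~12]{BK24}. We prove it for any multiset in random order
(Theorem~\ref{thm:popc}), an extension left open in the concluding remarks
of~\cite{BK24}.

\item[] \textbf{Purely online setting:}
For completeness, Appendix~\ref{app:online} gives a short form of the argument
that, without predictions, the best ratio for $F_k$ tends to
$\frac12$~\cite[Theorem~1]{BK24}.
\end{itemize}

\section{Preliminaries}

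\subsection{Online Discrete Bin Covering}

Let $S = \{s_1,\ldots,s_k\} \subseteq (0,1]$, and write $[k] = \{1,\ldots,k\}$.
An instance $\sigma$ is a sequence of $n$ items, of which $n_i$ have size $s_i$.
We let a vector $\bm{v}$ of $k$ non-negative \emph{real} numbers stand for the
multiset with $\lfloor v_i \rfloor$ items of size $s_i$, for each $i \in [k]$.

Following~\cite{BK24}, a (non-wasteful) \emph{bin type} is a non-empty tuple
$(a_1,\ldots,a_l)$ of sizes from $S$ with $a_1+\cdots+a_{l-1} < 1$. Every
covered bin can be trimmed to a covered bin of some type, by keeping the
shortest prefix of its items that covers it. Let $\tau$ be the number of types,
and let $L = \lceil 1/\min S \rceil$ be the greatest length of a type. These are
$\tau_S$ and $\tau_S^m$ in~\cite{BK24}. Single items are types, so
$\tau \geqslant k$.

\subsection{Performance Measures}

We write $\ALG(\sigma)$ for the profit of an algorithm $\ALG$ on $\sigma$, and
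$\OPT(\sigma)$ for the best offline profit, which depends only on the multiset
of items. Any $L$ items cover a bin, so every instance with $n$ items satisfies
\begin{align}\label{eq:trivial}
\frac{n}{L} - 1 \leqslant \OPT(\sigma) \leqslant n.
\end{align}
The \emph{competitive ratio} of $\ALG$ is the supremum of the numbers $c$ for
which some constant $b$ makes $\ALG(\sigma) \geqslant c\cdot\OPT(\sigma) - b$
hold on every instance. For randomized algorithms, we use the expected profit.
\emph{Consistency} is this ratio over instances with correct predictions, and
\emph{robustness} is this ratio over all instances and all predictions.

\section{Predictions Setting}

The \emph{frequencies} of $\sigma$ are $\FR = (n_1/n,\ldots,n_k/n)$, so $\sigma$
is an ordering of the multiset $n\FR$. Before the first item, the algorithm
receives a probability vector $\PR$ as a prediction of $\FR$. It is not told
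$n$.

\subsection{The Consistency of Group Covering}

\paragraph{The Strategy of $\GC{\EPS}$}

We recall the algorithm of~\cite{BK24}; see Algorithm~\ref{alg:gc}. For
$\EPS \in (0,1)$, let
\begin{align}\label{eq:m}
m = \left\lceil \frac{3\tau L}{\EPS} \right\rceil + k.
\end{align}
The \emph{profile} is the multiset $m\PR$, which has between $m-k$ and $m$
items. A \emph{group} is a copy of a fixed optimal solution for the profile, in
which each item has been replaced by a \emph{placeholder} of the same size. Once
all its placeholders are filled, a group contains $\OPT(m\PR)$ covered bins.

\begin{algorithm}[ht]
\caption{$\GC{\EPS}$ (Berg and Kamali)}\label{alg:gc}
\begin{algorithmic}[1]
\STATE Compute an optimal solution for the profile $m\PR$, and open one group
\FOR{each arriving item $a$}
  \IF{the profile contains an item of the same size as $a$}
    \STATE Open a new group if no placeholder of this size is free
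    \STATE Put $a$ in a free placeholder of its size, in the oldest group that has one
  \ELSE
    \STATE Put $a$ in a bin outside the groups, using Dual-Next-Fit
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

In $\GC{\EPS}(\sigma,\PR)$, we count only covered bins that belong to groups.
This can only understate the profit.

\paragraph{Analysis of $\GC{\EPS}$}

The analysis rests on one fact about the offline optimum.

\begin{lemma}\label{lem:scaling}
For every non-negative vector $\bm{v}$ and every real $\alpha \geqslant 0$,
\begin{align*}
\OPT(\alpha\bm{v}) \geqslant \alpha\cdot\OPT(\bm{v}) - \tau.
\end{align*}
\end{lemma}
\begin{proof}
Trim the covered bins of an optimal solution for $\bm{v}$, and let $y_t$ of them
have type $t$. Form $\lfloor \alpha y_t \rfloor$ bins of each type $t$. These
are at least $\alpha\cdot\OPT(\bm{v}) - \tau$ covered bins. The number of items
of size $s_i$ in them is an integer not exceeding $\alpha v_i$, so
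$\alpha\bm{v}$ contains all the items needed.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $S \subseteq (0,1]$ be finite, let $\EPS \in (0,1)$, and let $m$ be given by
Equation~\eqref{eq:m}. Whenever $\PR = \FR$,
\begin{align*}
\GC{\EPS}(\sigma,\PR) \geqslant \left(1-\frac{\EPS}{3}\right)\cdot\OPT(\sigma) - m.
\end{align*}
More generally, this holds if $\sigma$ is any ordering of $x\PR$, for a real
$x > 0$.
\end{theorem}
\begin{proof}
The first claim is the case $x = n$ of the second. Let $r = x/m$ and
$q = \OPT(m\PR) \leqslant m$.

Since $\lfloor r \rfloor \cdot \lfloor m\hat{f}_i \rfloor \leqslant
\lfloor x\hat{f}_i \rfloor$ for all $i$, enough items arrive to fill the first
$\lfloor r \rfloor$ groups. Thus,
\begin{align}\label{eq:alg}
\GC{\EPS}(\sigma,\PR) \geqslant \lfloor r \rfloor \cdot q \geqslant r\cdot q - m.
\end{align}
Lemma~\ref{lem:scaling}, with $\bm{v} = x\PR$ and $\alpha = 1/r$, gives
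\begin{align}\label{eq:opt}
\OPT(\sigma) \leqslant r\cdot(q+\tau).
\end{align}
The profile has at least $m-k \geqslant 3\tau L/\EPS$ items, so
$q+\tau \geqslant q+1 \geqslant 3\tau/\EPS$ by~\eqref{eq:trivial}. Hence,
$q \geqslant (1-\frac{\EPS}{3})\cdot(q+\tau)$. Substituting this
into~\eqref{eq:alg} and applying~\eqref{eq:opt} proves the theorem.
\end{proof}

In particular, $\GC{\EPS}$ is $(1-\EPS)$-consistent, with an additive constant
that depends only on $S$ and $\EPS$. This is Theorem~5 of~\cite{BK24}. We now
turn to its consequences.

\subsection{Erroneous Predictions}

From here on, placeholders of equal size within a group are used in a fixed
order.\footnote{This choice is left open in~\cite{BK24}, and
Theorem~\ref{thm:main} does not depend on it. For each size, another rule
changes which placeholders are filled in at most one group. This affects at most
$m$ placeholders in total, so the bounds below remain valid for any rule after
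subtracting a further $m$.} The $j$th item of a size in the profile then fills
the $j$th placeholder of that size. So $\GC{\EPS}(\sigma,\PR)$ depends only on
$\PR$ and the multiset of items, and one more item changes at most one bin of
the groups. Likewise, removing an item from an optimal solution uncovers at most
one bin. This shows the following.

\begin{observation}\label{obs:one}
For fixed $\PR$, inserting an item into $\sigma$ raises each of $\OPT(\sigma)$
and $\GC{\EPS}(\sigma,\PR)$ by either $0$ or $1$.
\end{observation}

\begin{corollary}\label{cor:error}
For every instance $\sigma$ and every prediction $\PR$, with error
$\eta = \sum_{i=1}^k |f_i - \hat{f}_i|$,
\begin{align*}
\GC{\EPS}(\sigma,\PR) \geqslant
\left(1-\frac{\EPS}{3} - L\eta\right)\cdot\OPT(\sigma) - 2m.
\end{align*}
\end{corollary}
\begin{proof}
Turn $\sigma$ into the multiset $n\PR$ by inserting $u$ items and deleting $d$
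items, where $u+d = \sum_i |n_i - \lfloor n\hat{f}_i \rfloor| \leqslant \eta n + k$.
By Observation~\ref{obs:one} and Theorem~\ref{thm:main},
\begin{align*}
\GC{\EPS}(\sigma,\PR) \geqslant \GC{\EPS}(n\PR,\PR) - u
\geqslant \left(1-\frac{\EPS}{3}\right)\cdot(\OPT(\sigma) - d) - m - u.
\end{align*}
By~\eqref{eq:trivial} and $\eta \leqslant 2$, we have
$u+d \leqslant L\eta\cdot\OPT(\sigma) + 2L + k$. Finally, $2L+k \leqslant m$.
\end{proof}

\subsection{The Hybrid Algorithms}

To gain robustness, Berg and Kamali run $\GC{\EPS}$ next to a purely online
algorithm $\ALG$, each with its own bins. Let
$\lambda = \kappa/\ell \in [0,1]$ be a \emph{trust level}, with $\kappa$ and
$\ell$ integers. The hybrid algorithm, $\HYB$, cuts the items of each size into
consecutive blocks of $\ell$. In each block, it hands the first $\ell-\kappa$
items to $\ALG$ and the others to $\GC{\EPS}$.

\begin{theorem}\label{thm:hybrid}
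Suppose that $\ALG(\sigma) \geqslant c\cdot\OPT(\sigma) - b_0$ for all $\sigma$,
where $c \in [0,1]$, and let $b = b_0 + 2\tau + m + k\kappa$. Then, for all
$\sigma$ and $\PR$,
\begin{align*}
\HYB(\sigma,\PR) \geqslant (1-\lambda)\cdot c\cdot\OPT(\sigma) - b,
\end{align*}
and, if $\PR = \FR$,
\begin{align*}
\HYB(\sigma,\PR) \geqslant
\left(\lambda\cdot\left(1-\frac{\EPS}{3}\right) + (1-\lambda)\cdot c\right)
\cdot\OPT(\sigma) - b.
\end{align*}
\end{theorem}
\begin{proof}
Since $\ALG$ is served first in each block, it receives at least
$(1-\lambda) n_i$ items of size $s_i$. By Lemma~\ref{lem:scaling}, its profit is
at least
\begin{align*}
c\cdot\OPT((1-\lambda) n\FR) - b_0 \geqslant
(1-\lambda)\cdot c\cdot\OPT(\sigma) - \tau - b_0.
\end{align*}
This proves the first claim, and also the second if $\lambda = 0$.

Now let $\lambda > 0$ and $\PR = \FR$. The number of items of size $s_i$ given
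to $\GC{\EPS}$ is at least
$\kappa\lfloor n_i/\ell \rfloor \geqslant \lambda n_i - \kappa$. By
Observation~\ref{obs:one}, Theorem~\ref{thm:main}, and Lemma~\ref{lem:scaling},
its profit is at least
\begin{align*}
\GC{\EPS}(\lambda n\FR,\FR) - k\kappa \geqslant
\left(1-\frac{\EPS}{3}\right)\cdot(\lambda\cdot\OPT(\sigma) - \tau) - m - k\kappa.
\end{align*}
Adding the two profits proves the second claim.
\end{proof}

Letting $c$ approach the competitive ratio of $\ALG$ yields the consistency and
robustness in Theorems~9 and~10 of~\cite{BK24}.

\section{Stochastic Setting}

When the input is random, the prediction can be learned from a prefix. For
$\EPS,\delta \in (0,1)$, let $M = \lceil 6\tau L/\EPS \rceil + k$ be the profile
parameter of $\GC{\EPS/2}$, and let $\Phi$ be
\begin{align*}
\max\left\{ 16k\,(M+1)^2,\;
32\,(M+1)^2 \ln\frac{2}{1-\sqrt{1-\delta}} \right\},
\end{align*}
rounded up to an integer. The algorithm $\POPC$ of~\cite{BK24} serves the first
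$\Phi$ items with Dual-Next-Fit. It then runs $\GC{\EPS/2}$ on the remaining
items, taking the frequencies of the first $\Phi$ items as $\PR$. Since
$1-\sqrt{1-\delta} \leqslant \delta$, we have
\begin{align}\label{eq:phi}
\Phi/M^2 \geqslant k \qquad\text{and}\qquad \Phi/M^2 \geqslant \ln(2/\delta),
\end{align}
and this is all we use about $\Phi$.

\subsection{A Bound for Sampling Without Replacement}

We need the following form of Hoeffding's inequality.

\begin{proposition}[{\cite[Theorem~1 and Section~6]{H63}}]\label{prop:hoeffding}
Suppose that a fraction $p$ of $n$ objects are marked. Draw $\Phi \leqslant n$
of the objects uniformly without replacement, and let $\hat{p}$ be the fraction
of marked objects in the sample. Then, for all $\gamma > 0$,
\begin{align*}
P(|\hat{p} - p| \geqslant \gamma) \leqslant 2e^{-2\Phi\gamma^2}.
\end{align*}
\end{proposition}

\subsection{Analysis of $\POPC$}

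\begin{theorem}\label{thm:popc}
Let $S \subseteq (0,1]$ be finite, and let $\EPS,\delta \in (0,1)$. Let $\sigma$
be either a fixed multiset of $n$ items in uniformly random order, or $n$
independent samples from a distribution on $S$. Then,
\begin{align*}
P\left( \POPC(\sigma) \geqslant
\left(1-\frac{\EPS}{3}\right)\cdot\OPT(\sigma) - 2M - \Phi \right)
\geqslant 1-\delta.
\end{align*}
\end{theorem}
\begin{proof}
Conditioned on their multiset, independent samples arrive in uniformly random
order, so it suffices to treat the first case. There, the frequencies $\FR$ of
the whole input are fixed. If $n < \Phi$, then $\OPT(\sigma) < \Phi$, and the
claim is trivial.

Otherwise, by Proposition~\ref{prop:hoeffding}, a union bound,
and~\eqref{eq:phi}, the probability that $|\hat{f}_i - f_i| \geqslant 1/M$ for
some $i \in [k]$ is at most
\begin{align*}
2k\cdot e^{-2\Phi/M^2} \leqslant 2k\cdot e^{-k}\cdot\frac{\delta}{2} \leqslant \delta.
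\end{align*}
Outside this event, the error $\eta$ of $\PR$ satisfies
$L\eta \leqslant Lk/M \leqslant \EPS/6$, since $k \leqslant \tau$. All but
$\Phi$ items are given to $\GC{\EPS/2}$, so Observation~\ref{obs:one} and
Corollary~\ref{cor:error} yield
\begin{align*}
\POPC(\sigma) &\geqslant \GC{\EPS/2}(\sigma,\PR) - \Phi \\
&\geqslant \left(1-\frac{\EPS}{6}-\frac{\EPS}{6}\right)\cdot\OPT(\sigma) - 2M - \Phi.
\qedhere
\end{align*}
\end{proof}

\section{Concluding Remarks}

We showed that the consistency of Group Covering comes down to one comparison.
On an input that amounts to $r$ profiles, each of optimal profit $q$, the
algorithm covers at least $\lfloor r \rfloor q$ bins, and no solution covers
more than $r(q+\tau)$.

We kept the parameters of~\cite{BK24}, but a much smaller profile suffices. In
Lemma~\ref{lem:scaling}, the vector $(\alpha y_t)_t$ is feasible for the linear
program that maximizes the number of covered bins, using at most $\alpha v_i$
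items of each size $s_i$. This program is bounded and has $k$ constraints
besides non-negativity, so it has an optimal vertex with at most $k$ non-zero
entries. Rounding that vertex down, in the manner of~\cite{KK82}, proves the
lemma with $k$ in place of $\tau$. The proof of Theorem~\ref{thm:main} then
applies unchanged with $m = \lceil 3kL/\EPS \rceil + k$. For $S = F_k$, where
$L = k$ and $\tau \geqslant 2^{k-1}$, this reduces the profile from
exponentially many items to $O(k^2/\EPS)$.

\appendix
\section*{Appendix}
\section{Purely Online Setting}\label{app:online}

The instances and the counting below are those of~\cite{BK24}, which builds
on~\cite{CT88,E01}. We merge the deterministic and randomized cases, and we do
not single out the bins that are covered before the instances diverge.

\begin{theorem}\label{thm:online}
Let $k \geqslant 2$ and $H_{k-1} = \sum_{i=1}^{k-1} \frac1i$. For $S = F_k$, no
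online algorithm without predictions, deterministic or randomized, has a
competitive ratio above $\frac12 + \frac{1}{H_{k-1}}$.
\end{theorem}
\begin{proof}
Let $n$ be a multiple of $(k-1)!$. For $i \in [k-1]$, let $\sigma_i$ consist of
$n$ \emph{early} items of size $\frac1k$, followed by $n/i$ \emph{late} items of
size $\frac{k-i}{k}$. Then, $\OPT(\sigma_i) = n/i$.

Fix the random choices of the algorithm, so that it places the early items in
the same way on every $\sigma_i$. Let $q_i$ be the number of bins with at least
$i$ early items, and note that $\sum_i q_i \leqslant n$. On $\sigma_i$, every
other covered bin holds at least two late items, so
$\ALG(\sigma_i) \leqslant q_i + \frac{n}{2i}$.

Suppose that $\mathbb{E}[\ALG(\sigma)] \geqslant c\cdot\OPT(\sigma) - b$ for all
$\sigma$. Summing over $i$ and taking expectations,
\begin{align*}
c\cdot n H_{k-1} - (k-1)\,b \leqslant n + \frac{n H_{k-1}}{2}.
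\end{align*}
Dividing by $nH_{k-1}$ and letting $n \to \infty$ gives
$c \leqslant \frac12 + \frac{1}{H_{k-1}}$.
\end{proof}

\end{document}
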